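# Solvability of Variational Inequalities with Z-Maps beyond Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove order-theoretic existence theorems that need no lattice operations, no interior point of the positive cone, no compactness and no Lipschitz condition. The space is a Banach space ordered by a closed, generating and fully regular cone, for example a Hilbert space with any self-dual cone. The map is a continuous Z-map that is bounded on bounded sets. We show that Peano's theorem holds for such maps. Under a strong coercivity condition, the sum of such a map and an m-accretive operator with order-preserving resolvents has a least and a greatest zero, even after a bounded, possibly discontinuous, order-reversing term is added. This approach yields both the main existence theorem of Nishimura and Ok for Hilbert lattices and the classical theorem for bounded continuous monotone maps. In Hilbert space we also prove an acute angle theorem for Z-maps on arbitrary bounded convex bodies, assuming that the map points outward uniformly near the boundary.

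Mathematics Subject Classification (2020): 47J20, 47H07, 34G25, 90C33.
Keywords: Variational inequalities, ordered Banach spaces, Z-maps, quasimonotone maps, Peano's theorem.

## 1 Introduction

Let $K$ be a closed convex subset of a Hilbert space $X$, and let $F:K\to X$. The problem $\mathbf{VI}(K,F)$ asks for an $x^*\in K$ such that
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for every }x\in K .$$
When compactness is not available, one usually assumes that $F$ is monotone. Nishimura and Ok (2012) developed an alternative. They take $X$ to be a Hilbert lattice and $K$ a weakly compact convex sublattice, so that the metric projection $\Pi_K$ preserves order. If $F$ is *weakly order-Lipschitz*, that is, if for some $\alpha>0$
$$\alpha x-F(x)\ \ge\ \alpha y-F(y)\quad\text{whenever }x\ge y, \tag{1}$$
then Tarski's theorem applies to $\Pi_K\circ(\mathrm{id}-\alpha^{-1}F)$. They also relate (1) to the intrinsic notion of a Z-map, for separable purely atomic lattices and under a differentiability hypothesis.

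The notion of a Z-map makes sense for every cone, and many important cones are not lattice cones. The Lorentz cone and the cones of positive operators are examples. For these, even a linear Z-map may violate (1), and two subsolutions no longer have a supremum. In infinite dimensions the cone often has empty interior as well, so strict inequalities are not available either. This paper shows that an existence theory survives all three losses.

The idea is as follows. A Z-map satisfies (1) at each pair of points, up to an arbitrarily small error, if $\alpha$ is allowed to depend on the pair. This is too weak for a fixed point iteration, but it is enough to follow the associated evolution for a short time. In this way we show that any two approximate trajectories lie below a third one, whose error is essentially at most the *sum* of their errors. This subadditivity takes the place of the supremum. It forces some sequence of approximate trajectories to converge in norm, although nothing is compact.

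Several lines of earlier work are close to ours.

Li and Ok (2012) carry the lattice method to Banach lattices. Németh and Németh (2013) and Németh and Zhang (2016) study sets with order-preserving projections for cones that are not lattice cones. Their solvability results use conditions of type (1). Linear Z-transformations on general finite-dimensional cones are studied by Gowda and Tao (2009).

In the theory of differential equations, the negatives of Z-maps are the quasimonotone increasing maps of Volkmann (1972). Peano's theorem fails in every infinite-dimensional Banach space (Godunov, 1975). For quasimonotone maps it is known when the cone is regular and has an interior point (Lemmert, Schmidt and Volkmann, 1991), and in certain spaces with coordinates (Volkmann, 1985; Chaljub-Simon et al., 1992). Deimling and Lakshmikantham (1979) treat cones without interior under additional hypotheses. Stationary counterparts are due to Herzog and Lemmert (1999) and Uhl (2003). Bothe (2026) gives a recent treatment of accretive evolutions with forcing. To our knowledge, none of these works covers merely continuous Z-maps on a general fully regular generating cone, such as the cone of positive Hilbert–Schmidt operators.

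Section 2 collects the preliminaries. In Section 3 we prove the two basic lemmas and solve the Cauchy problem (Theorem 3.3). Section 4 contains the stationary results:

- extremal solutions and their stability, for strongly coercive continuous Z-maps that are bounded on bounded sets (Theorem 4.1);
- an extension to discontinuous and set-valued order-reversing terms (Theorem 4.2);
- the exact class of domains in Hilbert space on which the single-valued extension holds (Theorem 4.3);
- an acute angle theorem in Hilbert space, which needs only the usual coercivity or a uniform condition near the boundary (Theorem 4.4).

Section 5 gives applications.

## 2 Preliminaries

**Ordered Banach Spaces.** Let $X$ be a real Banach space and $X_+$ a closed convex cone. We write $x\ge y$ for $x-y\in X_+$. We write $y\le_\delta x$ if $y\le x+r$ for some $r$ with $\|r\|\le\delta$. The following hypothesis is in force throughout.

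**Assumption O.** The cone is *generating*: $X=X_+-X_+$. It is also *fully regular*: every norm-bounded increasing sequence converges.

"Bounded" always means bounded in norm. We use four facts.

**(O1)** A fully regular cone is normal: there is a $\nu\ge1$ such that $-v\le x\le v$ implies $\|x\|\le\nu\|v\|$. Conversely, a normal cone in a reflexive space is fully regular. (See Deimling (1985), §19, for background.) Thus Assumption O holds for self-dual cones in Hilbert spaces. It also holds in $L^p$ and in the self-adjoint parts of the Schatten classes for $1\le p<\infty$. For $p=1$ this is because the norm is additive on the cone.

**(O2)** By a theorem of de Jeu and Messerschmidt (2014), a closed generating cone admits continuous maps $\gamma^\pm:X\to X_+$ and a constant $\kappa$ such that $x=\gamma^+(x)-\gamma^-(x)$ and $\|\gamma^+(x)\|+\|\gamma^-(x)\|\le\kappa\|x\|$. Put $x^\sharp:=\gamma^+(x)+\gamma^-(x)$. Then $x\mapsto x^\sharp$ is continuous, and
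$$x^\sharp\ge0,\qquad x^\sharp\ge\pm x,\qquad\|x^\sharp\|\le\kappa\|x\|.$$

**(O3)** A bounded upward directed set converges, as a net, to its supremum. Indeed, a net of this kind that is not Cauchy contains an increasing sequence that is not Cauchy. Hence an order-preserving self-map $T$ of a closed bounded set has a fixed point whenever $x\le Tx$ for some $x$: apply Zorn's lemma to $\{x:x\le Tx\}$. The dual statements also hold.

**(O4)** The pointwise cone of a Bochner space $L^1(\mu;X)$ is closed and fully regular. Indeed, let $0\le u_1\le u_2\le\cdots$ be bounded in $L^1$. Then $\sup_n\|u_n(t)\|\le\nu\liminf_n\|u_n(t)\|$, which is integrable by Fatou's lemma. So $(u_n)$ converges almost everywhere and in $L^1$.

**Z-Maps.** Let $D\subseteq X$. A map $F:D\to X$ is a **Z-map** if
$$x\ge y\ \text{ and }\ \varphi(x-y)=0\quad\text{imply}\quad\varphi(F(x)-F(y))\le0$$
for all $x,y\in D$ and all positive $\varphi\in X^*$. On a Hilbert lattice this is the definition of Riddell (1981) used by Nishimura and Ok. Sums of Z-maps are Z-maps. So are all multiples of the identity and all order-reversing maps.

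The following standard reformulation is the link with (1).

**Lemma 2.1.** *Let $F$ be a Z-map on $D$, let $x\ge y$ in $D$, and let $\theta>0$. There is an $r\in X$ with $\|r\|<\theta$ such that, for all sufficiently large $\alpha$,*
$$\alpha x-F(x)+r\ \ge\ \alpha y-F(y).$$

*Proof.* A functional is nonnegative on the convex cone $W:=X_+-\mathbb R_+(x-y)$ exactly when it is positive and vanishes at $x-y$. By the Hahn–Banach theorem, $F(y)-F(x)$ lies in the closure of $W$. This gives $r$ and one value of $\alpha$. Larger values also work, since $x\ge y$. ∎

**Example 2.1.** Order $\mathbb R^3$ by the Lorentz cone $\{(t,u):t\ge\|u\|\}$. The linear map $F(t,u_1,u_2):=(0,-u_2,u_1)$ is a Z-map. For $b:=(1,1,0)\ge0$, the vector $\alpha b-F(b)=(\alpha,\alpha,-1)$ is never positive. So the error $r$ cannot be omitted.

**Accretive Operators.** Let $[x,y]:=\lim_{\lambda\downarrow0}\lambda^{-1}(\|x+\lambda y\|-\|x\|)$. We have
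$$[x,y+z]\le[x,y]+\|z\|,\qquad[x,y-\alpha x]=[x,y]-\alpha\|x\|.$$
In a Hilbert space, $[x,y]=\langle x,y\rangle/\|x\|$ for $x\ne0$.

A set-valued operator $A$ in $X$ is **m-accretive** if its resolvents $(\mathrm{id}+\lambda A)^{-1}$, $\lambda>0$, are nonexpansive maps defined on all of $X$.

**Assumption A.** $A$ is m-accretive and its resolvents preserve order. We let $K$ be the closure of $\operatorname{dom}A$.

Two cases matter most. The first is $A=0$, with $K=X$. In the second, $X$ is a Hilbert space and $A$ is the normal cone operator of a closed convex set $K$ for which $\Pi_K$ preserves order. Every resolvent then equals $\Pi_K$, and the inclusion $0\in Ax+F(x)$ is $\mathbf{VI}(K,F)$.

The set $\operatorname{dom}A$ is directed upward. Indeed, if $y_i\in Ax_i$ and $z\ge x_i+y_i$ for $i=1,2$, then $(\mathrm{id}+A)^{-1}z\ge x_1,x_2$. It is likewise directed downward. By (O3), a bounded $K$ therefore has a least and a greatest element.

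Replacing $X_+$ by $-X_+$ preserves Assumptions O and A and the class of Z-maps. So statements about greatest solutions have duals about least solutions.

**Trajectories.** A **trajectory** on an interval $J$ is a pair $(u,g)$, where $g:J\to X$ is locally integrable and $u:J\to K$ is a continuous mild solution of $u'+Au\ni g$ on each compact subinterval. We call $g$ the *forcing*. For $A=0$ this says that $u$ is a primitive of $g$. Trajectories can be restricted and concatenated. We need the following standard facts; see Barbu (2010), Chapter 4.

**(T1)** Given $\alpha\ge0$, $\xi\in K$ and $h\in L^1(t_0,t_1;X)$, there is a unique trajectory with $u(t_0)=\xi$ and $g+\alpha u=h$. It is the uniform limit of the implicit Euler schemes for $A+\alpha\,\mathrm{id}$.

**(T2)** Any two trajectories satisfy, for $s\le t$,
$$\|u(t)-\hat u(t)\|\le\|u(s)-\hat u(s)\|+\int_s^t[u-\hat u,\,g-\hat g]\,d\tau .$$

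By (T2), convergence of initial values together with $L^1$ convergence of forcings gives uniform convergence to a trajectory. Moreover, two solutions in (T1) satisfy
$$\|u(t)-\hat u(t)\|\le e^{-\alpha(t-s)}\|u(s)-\hat u(s)\|+\int_s^te^{-\alpha(t-\tau)}\|h-\hat h\|\,d\tau. \tag{2}$$

**(T3)** The solution in (T1) is order-preserving in $(\xi,h)$. To see this, discretize $h$ by its averages. Each Euler step then preserves order, because the resolvents of $A+\alpha\,\mathrm{id}$ are rescaled resolvents of $A$.

**(T4)** A constant pair $(x,y)$ is a trajectory if and only if $y\in Ax$. For the "only if" part, choose $y'\in Ax'$ with $x'+y'=x+y$. Then (T2) gives $0\le[x-x',y-y']=-\|x-x'\|$.

**Admissible Maps.** A set $D\subseteq K$ is an **upper subset** of $K$ if $x\in D$, $y\in K$ and $y\ge x$ imply $y\in D$. Let $D$ be a nonempty closed upper subset, and $J$ a compact interval. We call $F:J\times D\to X$ **admissible** if:

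- $F$ is continuous and bounded on bounded sets;
- each $F(t,\cdot)$ is a Z-map;
- there are $y_0\in Ax_0$, $M\ge0$ and $\gamma\in\mathbb R$ such that
$$[x-x_0,\,-F(t,x)-y_0]\le M-\gamma\|x-x_0\|\quad\text{on }J\times D. \tag{3}$$

Condition (3) holds whenever $F$ has linear growth.

A map $F:D\to X$ is **strongly coercive** if (3) holds with $\gamma>0$. If $F$ is bounded on bounded sets, this is automatic when $D$ is bounded. For such maps in a Hilbert space, it amounts to
$$\liminf_{\|x\|\to\infty}\frac{\langle F(x),x-x_0\rangle}{\|x\|^2}>0 .$$

The **defect** of a trajectory $(u,g)$ in $D$ is $d(t):=g(t)+F(t,u(t))$. The trajectory is a **solution** if $d=0$ and a **subsolution** if $d\le0$. Comparing it with the constant trajectory $(x_0,y_0)$, we obtain from (T2) and (3) that
$$\|u(t)-x_0\|\le e^{-\gamma(t-s)}\|u(s)-x_0\|+\int_s^te^{-\gamma(t-\tau)}\big(M+\|d(\tau)\|\big)\,d\tau. \tag{4}$$

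## 3 Evolution Inclusions

**A Limit Principle.** Our first lemma replaces compactness. Its opening step is a maximality argument in the spirit of Brezis and Browder (1976).

**Lemma 3.1.** *Let $Y$ be a Banach space with a closed fully regular cone, and $\Sigma\subseteq Y$ a nonempty bounded set. Let $c:\Sigma\to[0,\varepsilon_0)$ satisfy $\inf c=0$. Suppose that, for all $x,y\in\Sigma$,*
$$c(x)+c(y)<\delta<\varepsilon_0\ \Longrightarrow\ \text{some }z\in\Sigma\text{ has }z\ge x,\ z\ge y,\ c(z)<\delta. \tag{5}$$
*Then there is a $p\in Y$ with the following properties.*

*(a) $p$ is the limit of a sequence $x_n\in\Sigma$ with $c(x_n)\to0$.*

*(b) For every $\delta>0$ there is an $\varepsilon>0$ such that $y\le_\delta p$ for all $y\in\Sigma$ with $c(y)<\varepsilon$.*

*Proof.* Fix $\delta\in(0,\varepsilon_0)$. We claim that there are $x\in\Sigma$ and $\varepsilon>0$ such that $c(x)<\delta$, and $y\le_\delta x$ whenever $c(y)<\varepsilon$.

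Suppose not, and start with any $z_1$ for which $c(z_1)<\delta$. Given $z_k$ with $c(z_k)<\delta$, there is a $y$ with $c(y)<\delta-c(z_k)$ for which $y\le_\delta z_k$ fails. By (5), choose $z_{k+1}\ge z_k,y$ with $c(z_{k+1})<\delta$. Since $y\le z_k+(z_{k+1}-z_k)$, we must have $\|z_{k+1}-z_k\|>\delta$. So $(z_k)$ is bounded, increasing and divergent. This contradiction proves the claim.

Apply the claim successively to obtain $\delta_n,x_n,\varepsilon_n$ with $\delta_n<2^{-n}$ and $\delta_{n+1}<\varepsilon_n$. Then $x_{n+1}\le x_n+r_n$ with $\|r_n\|\le2^{-n}$. The sequence $x_n-\sum_{k<n}r_k$ is bounded and decreasing, so $(x_n)$ converges to some $p$. This proves (a). If $c(y)<\varepsilon_n$, then $y\le_{\delta_n+\|x_n-p\|}p$, which proves (b). ∎

**Common Majorants.** The next lemma replaces the supremum of subsolutions.

**Lemma 3.2.** *Let $F$ be admissible on $[t_0,t_1]\times D$, and let $v\in L^1(t_0,t_1;X)$. Let $(w_i,g_i)$, $i=1,\dots,m$, be trajectories in $D$ whose defects are at most $v$. We allow $m=0$ if $D=K$. Let $\xi\in D$ satisfy $\xi\ge w_i(t_0)$ for all $i$.*

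*Then, for every $\eta>0$, there is a trajectory $(z,g)$ in $D$, with defect $d$, such that*
$$z(t_0)=\xi,\qquad z\ge w_i\ \text{ for all }i,\qquad\|d(t)-v(t)\|\le\eta\ \text{ a.e.}$$

*Proof.* Suppose such a trajectory is given on $[t_0,s]$, where $t_0\le s<t_1$. We first show that it can be prolonged. Put
$$\zeta:=z(s),\qquad h_i(t):=\alpha w_i(t)-F(t,w_i(t)).$$
Choose $\theta>0$ with $m\kappa\theta<\eta$. By Lemma 2.1, we can fix $\alpha>0$ and vectors $r_i$ with $\|r_i\|<\theta$ such that
$$\alpha\zeta-F(s,\zeta)+r_i\ge h_i(s)\quad\text{for all }i .$$
For $t\ge s$ define
$$r(t):=\sum_{i=1}^m\big(r_i+h_i(t)-h_i(s)\big)^\sharp,\qquad h(t):=\alpha\zeta-F(s,\zeta)+r(t)+v(t).$$
Then $h\ge h_i+v\ge g_i+\alpha w_i$ for each $i$.

Continue $z$ from $\zeta$ by (T1), with $g+\alpha z=h$. By (T3) we have $z\ge w_i$ on $[s,t_1]$, so $z$ stays in $D$. Its defect satisfies
$$d(t)-v(t)=\alpha(\zeta-z(t))+F(t,z(t))-F(s,\zeta)+r(t).$$
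The right side is continuous, and at $t=s$ its norm is at most $m\kappa\theta<\eta$. So the required bound holds on some interval to the right of $s$.

Now order the partial trajectories with the required properties by extension. The union of a chain of them is bounded, by (4). Its forcing $d-F(\cdot,z)$ is therefore integrable, and it extends to the right endpoint of its interval. The required properties persist there, because $D$ and $X_+$ are closed. Zorn's lemma gives a maximal partial trajectory. By the first part of the proof, it reaches $t_1$. ∎

**The Cauchy Problem.** We now combine the two lemmas.

**Theorem 3.3.** *Under Assumptions O and A, let $F$ be admissible on $[0,T]\times K$, and let $\xi\in K$. Then*
$$u'+Au+F(t,u)\ni0,\qquad u(0)=\xi,$$
*has a least and a greatest mild solution on $[0,T]$. The greatest solution lies above every subsolution $w$ with $w(0)\le\xi$.*

*Proof.* Let $Y:=L^1(0,T;X)$. For a function $u$ with $u(0)=\xi$ that is part of a trajectory, define the *cost*
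$$c(u):=\inf\{\|v\|_Y:\ -v\le d\le v\}.$$
The infimum is taken over all $v\in Y$ and all forcings of $u$, with $d$ the corresponding defect.

Fix $\varepsilon_0>0$ and put $\Sigma:=\{u:c(u)<\varepsilon_0\}$. By (O1) and (4), the members of $\Sigma$ are uniformly bounded. Lemma 3.2, with $m=0$ and $v=0$, shows that $\inf c=0$.

To verify (5), let the defects of $u_1,u_2$ lie between $\pm v_1$ and $\pm v_2$, respectively. Then $v_1,v_2\ge0$, so both defects are at most $v:=v_1+v_2$. Lemma 3.2 gives $z\ge u_1,u_2$ with defect $v+d'$, where $\|d'(t)\|\le\eta$. This defect lies between $\pm(v+(d')^\sharp)$. Hence
$$c(z)\le\|v_1\|_Y+\|v_2\|_Y+\kappa\eta T ,$$
and (5) follows.

Lemma 3.1 now provides $p\in Y$ and trajectories $(u_n,g_n)$ such that $u_n\to p$ and the defects tend to $0$ in $Y$. Along a subsequence, $u_n\to p$ almost everywhere. By bounded convergence, $g_n\to-F(\cdot,p)$ in $Y$. So $u_n$ converges uniformly to a trajectory with this forcing. Thus $p$ is represented by a solution.

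Let $w$ be a subsolution with $w(0)\le\xi$. By Lemma 3.2, $w$ lies below members of $\Sigma$ of arbitrarily small cost. By Lemma 3.1(b), $w\le_\delta p$ in $Y$ for every $\delta>0$. Hence $w\le p$ almost everywhere, and by continuity everywhere. The least solution is obtained by reversing the order. ∎

The Z-property is needed only where the approximate trajectories go.

**Corollary 3.4.** *Let $F$ be bounded and continuous on $[0,T]\times K$, and let each $F(t,\cdot)$ be a Z-map on a subset $B$ of $K$. Suppose that, for some $\varepsilon_1>0$, every trajectory on an interval $[0,s]\subseteq[0,T]$ that starts at $\xi$ and has $\|d\|_{L^1}<\varepsilon_1$ stays in $B$. Then the conclusions of Theorem 3.3 hold, for subsolutions with values in $B$.*

*Proof.* Repeat the preceding proof with $\varepsilon_0:=\varepsilon_1/\nu$. The members of $\Sigma$ stay in $B$. In each use of Lemma 3.2, take $\eta$ so small that $\|v\|_Y+\eta T<\varepsilon_1$. Then the partial trajectories in that lemma stay in $B$ too. The Z-property was used only at the pairs $z(s)\ge w_i(s)$, and these lie in $B$. ∎

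## 4 Variational Inequalities

**Continuous Maps.** We turn to the inclusion
$$0\in Ax+F(x). \tag{6}$$
A point $x$ is a **subsolution** of (6) if $y+F(x)\le0$ for some $y\in Ax$.

**Theorem 4.1.** *Under Assumptions O and A, let $D$ be a closed upper subset of $K$. Let $F:D\to X$ be a strongly coercive continuous Z-map that is bounded on bounded sets. Suppose that $D=K$, or that $D$ contains a subsolution.*

*Then (6) has a greatest solution $x^*$ in $D$, and $\|x^*-x_0\|\le M/\gamma$. Moreover, for every $\delta>0$ there is an $\varepsilon>0$ such that*
$$x\in D,\quad y\in Ax,\quad y+F(x)\le_\varepsilon0\qquad\text{imply}\qquad x\le_\delta x^*. \tag{7}$$
*In particular, $x^*$ lies above every subsolution. If $D=K$, there is also a least solution, with the dual properties.*

*Proof.* We apply Lemma 3.1 to trajectories on $I:=(-\infty,0]$, discounting defects in the remote past.

Let $\mathcal T$ be the set of trajectories $(u,g)$ on $I$, with values in $D$, such that $u$ is bounded and $g$ is essentially bounded near $-\infty$. Put $\|v\|_\gamma:=\int_Ie^{\gamma t}\|v(t)\|\,dt$ and
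$$c(u):=\inf\{\|v\|_\gamma:-v\le d\le v\},\qquad c^+(u):=\inf\{\|v\|_\gamma:v\ge0,\ d\le v\}.$$
As before, the infima also run over the forcings $g$ with $(u,g)\in\mathcal T$. Both are finite, and $c^+\le c$.

*Step 1: majorants.* Let $u_1,\dots,u_m$ come from $\mathcal T$, with $m=0$ allowed if $D=K$. We claim that
$$\inf\{c(z):z\ge u_1,\dots,u_m\}\le\sum_ic^+(u_i). \tag{8}$$

Choose forcings $g_i$, and functions $v_i\ge0$ that dominate the defects and have $\|v_i\|_\gamma<\infty$. Take $N_0$ such that all $g_i$ are bounded on $(-\infty,-N_0]$. On this half-line put
$$h:=\sum_i(g_i+\gamma u_i)^\sharp .$$
For $n>N_0$, let $z_n$ be the solution in (T1) with $\alpha=\gamma$, right side $h$, and $z_n(-n)=x_0$. By (2), the $z_n$ are uniformly bounded and converge locally uniformly to a bounded $z$, whose forcing is $h-\gamma z$. The same procedure with right side $g_i+\gamma u_i$ converges to $u_i$, again by (2). So (T3) gives $z\ge u_i$, and $z$ takes values in $D$.

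The defect $d$ of $z$ is bounded. Given $\eta>0$, choose $N\ge N_0$ such that $\int_{-\infty}^{-N}e^{\gamma t}\|d^\sharp\|\,dt<\eta$. Keep $z$ on $(-\infty,-N]$, and continue it to $[-N,0]$ by Lemma 3.2 with $v=\sum_iv_i$. The result belongs to $\mathcal T$, lies above every $u_i$, and has
$$c(z)\le\eta+\sum_i\|v_i\|_\gamma+\kappa\eta/\gamma .$$
This proves (8).

*Step 2: the limit.* Let $\Sigma:=\{u:c(u)<1\}$. Inequality (8) gives (5). It also gives $\inf c=0$: take $m=0$ if $D=K$, and a constant subsolution otherwise. Letting $s\to-\infty$ in (4), we find
$$\|u(t)-x_0\|\le M/\gamma+\nu c(u)e^{-\gamma t}. \tag{9}$$
So $\Sigma$ is bounded in $Y:=L^1(I,e^{2\gamma t}dt;X)$, and uniformly bounded on compact intervals.

Let $p$ and $u_n\to p$ be given by Lemma 3.1. We may assume that $u_n\to p$ almost everywhere. As in Theorem 3.3, suitable forcings of $u_n$ converge to $-F(p)$ in $L^1$ on compact intervals. Apply (T2) from arbitrarily early times at which $u_n$ converges. This shows that $p$ is represented by a solution on $I$ with values in $D$. By (9), $\|p-x_0\|\le M/\gamma$.

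*Step 3: a stationary solution.* For each $s>0$, the shift $p(\cdot-s)$ belongs to $\Sigma$ and has cost zero. By Lemma 3.1(b), $p(\cdot-s)\le p$. So $p$ is increasing and bounded, and by (O3) it has a limit $x^*\in D$ as $t\to-\infty$.

As $s\to\infty$, the shifts converge uniformly to $x^*$, and their forcings converge uniformly to $-F(x^*)$. By (T4), $x^*$ solves (6).

*Step 4: proof of (7).* Choose $n$ such that $\|p(t)-x^*\|\le\delta/2$ for $t\le-n$. Suppose that $x\in D$, $y\in Ax$ and $y+F(x)\le q$, where $\|q\|\le\varepsilon$. The constant trajectory $(x,y)$ has $c^+\le\kappa\varepsilon/\gamma$.

If $\varepsilon$ is small enough, independently of $x$, then (8) and Lemma 3.1(b) give $x\le p+r$ almost everywhere, with
$$\|r\|_Y\le\tfrac\delta2\,e^{-2\gamma(n+1)}.$$
Integrating over $[-n-1,-n]$ yields $x\le_\delta x^*$. ∎

**Discontinuous and Set-Valued Terms.** A correspondence $G:K\rightrightarrows X$ with nonempty values is **upper order-preserving** if, whenever $x\ge y$, each element of $G(y)$ lies below some element of $G(x)$.

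**Theorem 4.2.** *Let $F$ be as in Theorem 4.1 with $D=K$, and consider*
$$0\in Ax+F(x)-G(x). \tag{10}$$

*(a) Let $G:K\to X$ be order-preserving with bounded range. (The range is automatically bounded if $K$ is.) Then (10) has a least and a greatest solution. The greatest one lies above every subsolution.*

*(b) Let $G:K\rightrightarrows X$ be upper order-preserving and compact-valued. Suppose either that $K$ is bounded, or that $G$ has bounded range and every $G(x)$ contains an element above a fixed vector $q_0$. Then (10) has a maximal solution.*

*Proof.* For $q\in X$, let $S(q)$ be the greatest solution of $q\in Ax+F(x)$. Theorem 4.1, applied to $F-q$, shows that $S$ is well defined, order-preserving and bounded on bounded sets. By (7), $q_n\to q$ implies $S(q_n)\le_{\delta_n}S(q)$ with $\delta_n\to0$.

(a) If $K$ is bounded, then $G$ lies between its values at the least and greatest elements of $K$, so its range is bounded.

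In all cases $G(\operatorname{dom}A)$ is bounded and directed upward. Let $q^0$ be its supremum, and put $T:=S\circ G$. Every subsolution $w$ of (10) satisfies $w\le Tw\le S(q^0)$.

Let $P$ be the set of $x\in K$ that lie above all subsolutions and satisfy $Tx\le x\le S(q^0)$. It contains $S(q^0)$, is bounded, and is invariant under $T$. By (O3) and the monotonicity of $T$, it contains the infimum of each of its chains. So $P$ has a minimal element, and this is a fixed point of $T$. It is therefore the greatest solution of (10). Reversing the order gives the least one.

(b) If $K$ is bounded, choose $q_0$ in the value of $G$ at the least element of $K$. In either case put
$$P:=\{x\in K:\ S(q_0)\le x\le S(q)\text{ for some }q\in G(x)\}.$$
This set is bounded and contains $S(q_0)$.

Let $\bar x$ be the supremum of a chain in $P$, and take $x_n\to\bar x$ in that chain. There are $q_n\in G(\bar x)$ with $x_n\le S(q_n)$. A subsequence of $(q_n)$ converges to some $q\in G(\bar x)$, and hence $\bar x\le S(q)$. So $\bar x\in P$.

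By Zorn's lemma, $P$ has a maximal element $x$. Take $q\in G(x)$ with $x\le x':=S(q)$. Some $q'\in G(x')$ satisfies $q'\ge q$, so $x'\in P$. Hence $x=x'$, and $x$ solves (10). Every solution above $x$ belongs to $P$, so $x$ is a maximal solution. ∎

**Remark 4.1.** Part (a) gives comparative statics. Suppose $F-G$ is replaced by a pointwise smaller map of the same kind. Each old solution is then a subsolution of the new problem, so the greatest solution rises. By duality, so does the least.

**The Class of Domains.** In Hilbert space, Theorem 4.2(a) holds on exactly the domains allowed by Assumption A.

**Theorem 4.3.** *Let $X$ be a Hilbert space with a closed, normal and generating cone. For a nonempty closed convex set $K\subseteq X$, the following are equivalent.*

*(i) $\Pi_K$ preserves order.*

*(ii) $\mathbf{VI}(K,F-G)$ has a least and a greatest solution whenever $F$ is a strongly coercive continuous Z-map that is bounded on bounded sets, and $G$ is order-preserving with bounded range.*

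*(iii) $\mathbf{VI}(K,\mathrm{id}-G)$ is solvable for every order-preserving $G$ that takes at most two values.*

*Proof.* Theorem 4.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose (i) fails. Then there are $q\le q'$ such that $a:=\Pi_Kq$ and $a':=\Pi_Kq'$ do not satisfy $a'\ge a$. Put $G(x):=q'$ if $x\ge a$, and $G(x):=q$ otherwise. This map preserves order. A solution $x$ of $\mathbf{VI}(K,\mathrm{id}-G)$ would satisfy $x=\Pi_KG(x)$. If $x\ge a$ this gives $x=a'$, and otherwise it gives $x=a$. Both are contradictions. ∎

**An Acute Angle Theorem.** In Hilbert space, existence alone requires much less than strong coercivity.

Let $B$ be a closed bounded convex set with an interior point $x_0$. Its gauge
$$j(x):=\inf\{t>0:x\in x_0+t(B-x_0)\}$$
is convex and Lipschitz, say with constant $L$. We say that $F$ **points outward near the boundary** of $B$ if there are $\rho\in(0,\frac12)$ and $\beta>0$ such that, for all $x$ in the domain of $F$,
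$$1-2\rho\le j(x)\le1\ \text{ and }\ n\in\partial j(x)\quad\text{imply}\quad\langle F(x),n\rangle\ge\beta. \tag{11}$$
For a ball centered at $x_0$, this says that $\langle F(x),x-x_0\rangle$ has a positive lower bound near the sphere.

**Theorem 4.4.** *Let $X$ be a Hilbert space with a closed, normal and generating cone. Let $K$ be a closed convex set for which $\Pi_K$ preserves order, and let $B$ be as above with $x_0\in K$. Assume either that $K=X$ or that $B$ is a ball centered at $x_0$.*

*Let $F:K\cap B\to X$ be a bounded continuous Z-map that points outward near the boundary of $B$. Then $\mathbf{VI}(K,F)$ has a solution in the interior of $B$. In particular, if $K=X$, then $F$ has a zero.*

The theorem covers every continuous Z-map on $K$ that is bounded on bounded sets and satisfies the usual condition $\langle F(x),x-x_0\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Its nearest dynamical relative is the theorem of Hirsch (1988) that attractors of monotone semiflows in strongly ordered spaces contain equilibria. That argument uses compactness and interior points of the cone.

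*Proof.* Let $A$ be the normal cone operator of $K$. Extend $F$ to $K$ by composing it with the radial retraction toward $x_0$ onto $K\cap B$. Put $M:=\sup\|F\|$ and
$$K_1:=\{x\in K:j(x)\le1-2\rho\},\qquad K_2:=\{x\in K:j(x)\le1-\rho\}.$$

*Step 1: a semiflow.* Every point of $K$ is a constant trajectory with zero forcing. So (T2) gives $\|u(t)-u(s)\|\le\int_s^t\|g\|$ for every trajectory. In particular, trajectories are absolutely continuous, and solutions are $M$-Lipschitz.

At almost every time at which $1-2\rho\le j(u)\le1$, condition (11) gives
$$(j\circ u)'\le-\beta+L\|d\|.$$
If $K=X$, this is the chain rule. If $B$ is a ball, it follows from (T2) applied to $u$ and the constant $x_0$.

Hence a trajectory that starts in $K_2$ and has $L\|d\|_{L^1}<\rho$ stays in $B$. Also, a solution starting at $\xi\in K_2$ satisfies
$$j(u(t))\le\max\{1-2\rho,\ j(\xi)-\beta t\}. \tag{12}$$

By Corollary 3.4, there is a greatest solution from each $\xi\in K_2$ on every interval $[0,T]$. Solutions remain in $K_2$ and can be restricted, shifted and concatenated. So the greatest solutions are consistent, and define a semiflow $(\Phi_t)_{t\ge0}$ on $K_2$. By the comparison statement in Corollary 3.4, each $\Phi_t$ preserves order.

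Fix $\tau>0$ with $L\kappa M\tau\le\rho$, and write $\Phi:=\Phi_\tau$. If $u$ is a solution on $[0,\tau]$ with $u(0)\in K_1$, then
$$\Pi_K\Big(u(0)+\int_0^\tau u'(t)^\sharp\,dt\Big)\ \text{ belongs to }K_2\text{ and lies above }u([0,\tau]). \tag{13}$$

*Step 2: a periodic orbit above a given one.* Let $O$ be either empty or a $\tau$-periodic orbit of the semiflow. By (12), $O\subseteq K_1$. Let $E$ be the set of points of $K_2$ that lie above all of $O$. This set is closed, bounded and invariant under every $\Phi_t$. It is nonempty by (13). We claim that $\Phi$ has a fixed point in $E$.

Choose $m$ with $m\beta\tau\ge\rho$, so that $\Phi^m(K_2)\subseteq K_1$. Start with any $y_0\in E$. Using (13), choose successively $y_{k+1}\in E$ above both $\Phi^my_k$ and $\Phi^{m+1}y_k$. For a positive integer $n$, put
$$a_k:=\Phi^{(n-k)(m+1)}y_k\quad(0\le k\le n),\qquad x_k:=\Phi^{(n-k)(m+1)-1}y_k\quad(0\le k<n).$$
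Then $a_k=\Phi x_k$, and $a_{k+1}$ lies above both $a_k$ and $x_k$. So the vectors $\Delta_k:=a_{k+1}-a_k$ are positive, and
$$x_k\le\Phi x_k+\Delta_k .$$

By (O1), $\|\sum_k\pm\Delta_k\|\le\nu\|a_n-a_0\|$ for every choice of signs. Averaging the squares over all signs gives
$$\sum_{k<n}\|\Delta_k\|^2\le(\nu\operatorname{diam}B)^2 .$$
For large $n$, therefore, some $k$ satisfies $L\|\Delta_k\|\le\min\{\rho,\beta\tau\}$.

For this $k$, define $\Psi x:=\Pi_K(\Phi x+\Delta_k)$. The map $\Psi$ preserves order, and
$$\Psi x\ge\Phi x,\qquad\|\Psi x-\Phi x\|\le\|\Delta_k\|.$$
By (12), $\Psi$ maps $E$ into $E$. Since $x_k\le\Psi x_k$, (O3) gives a point $b\in E$ with $b=\Psi b\ge\Phi b$. The dual form of (O3) now gives a fixed point of $\Phi$ in $E$. Its orbit is $\tau$-periodic and is contained in $E$.

*Step 3: the orbits shrink to a point.* By Step 2, there are $\tau$-periodic orbits $O_1,O_2,\dots$ in $K_1$ such that every point of $O_{n+1}$ lies above every point of $O_n$. Any selection $z_n\in O_n$ is increasing and bounded, so it converges. Two selections have the same limit, because we can alternate between them.

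Thus the periodic solutions converge uniformly to a constant $x^*\in K_1$. Their forcings converge uniformly to $-F(x^*)$. By (T4), $x^*$ solves $\mathbf{VI}(K,F)$. ∎

**The Role of the Hypotheses.** Three examples show that the order assumptions of Theorem 4.1 cannot simply be dropped.

**Example 4.1.** The cone $\{0\}$ in $\ell^2$ is fully regular but not generating, and every map is a Z-map for it. The map $x\mapsto((1-\|x\|^2)^{1/2},x_1,x_2,\dots)$ has no fixed point in the unit ball. Let $f$ be its composition with the radial retraction onto the ball. Then $\mathrm{id}-f$ is strongly coercive and has no zero.

**Example 4.2.** The cone of $c_0$ is generating, and its order-bounded increasing sequences converge. Let $\psi$ be the projection of $\mathbb R$ onto $[0,1]$. The map $f(x):=(1,\psi(x_1),\psi(x_2),\dots)$ is bounded, Lipschitz and order-preserving, but has no fixed point. So full regularity cannot be weakened to regularity.

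**Example 4.3.** The upper set $D$ cannot be replaced by an order interval. In the space of Example 2.1, the interval $[0,b]$ is a segment. Define
$$F(sb):=(2s-1)b+(0,0,s(1-s)),\qquad0\le s\le1 .$$
The positive functionals vanishing at $b$ are multiples of $(1,-1,0)$, so $F$ is a Z-map. We have $F(0)\le0\le F(b)$, but $F$ has no zero.

## 5 Applications

**Hilbert Lattices.** Let $K$ be a weakly compact convex sublattice of a Hilbert lattice. Then $\Pi_K$ preserves order, by a theorem of Isac; see Nishimura and Ok (2012), Lemma 2.4.

Let $\Gamma$ be compact-valued, and suppose that $G:=\mathrm{id}-\lambda\Gamma$ is upper order-preserving for some positive function $\lambda$. Theorem 4.2(b) with $F=\mathrm{id}$ gives a maximal solution of the generalized variational inequality for $\lambda\Gamma$, and hence for $\Gamma$. This is their Theorem 3.1.

**Monotone Operators.** Let $C$ be any nonempty closed bounded convex subset of a Hilbert space $H$. Let $T:C\to H$ be bounded, continuous and monotone.

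Following the embedding of Herzog (2007), order $X:=\mathbb R\times H$ by the cone $\{(t,x):t\ge\|x\|\}$. Put $K:=\mathbb R\times C$ and, for $\varepsilon>0$,
$$F(t,x):=(\varepsilon t,\ T(x)+\varepsilon x).$$
The projection onto $K$ preserves order because $\Pi_C$ is nonexpansive; compare Németh and Németh (2013).

The Z-property needs checking only for pairs with $t-s=\|x-y\|>0$. The relevant functionals are then the positive multiples of $(1,-(x-y)/\|x-y\|)$, and the condition reads $\langle T(x)-T(y),x-y\rangle\ge0$. So $F$ is a Z-map, and it is clearly strongly coercive.

Theorem 4.1 therefore solves $\mathbf{VI}(C,T+\varepsilon\,\mathrm{id})$. Minty's lemma and a weak limit as $\varepsilon\to0$ then solve $\mathbf{VI}(C,T)$. The result is classical (Hartman and Stampacchia, 1966). What is of interest here is that the monotone and the lattice existence theorems follow from one theorem, applied to two different cones.

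**Fixed Point Theory.** Recall that $f$ is *quasimonotone increasing* if $-f$ is a Z-map. For such maps, the following forms of Schauder's theorem hold without compactness.

**Proposition 5.1.** *Let $f$ be continuous and quasimonotone increasing, and let Assumption O hold.*

*(a) Suppose $f:X\to X$ is bounded on bounded sets and $\limsup_{\|x\|\to\infty}\|f(x)\|/\|x\|<1$. Then $f$ has a least and a greatest fixed point.*

*(b) Suppose $X$ is a Hilbert space, $B$ is a closed bounded convex neighborhood of $0$, and $f$ maps $B$ into $\theta B$ for some $\theta\in(0,1)$. Then $f$ has a fixed point.*

*Proof.* Put $F:=\mathrm{id}-f$. In (a) we have $[x,-F(x)]\le\|f(x)\|-\|x\|$, so Theorem 4.1 applies with $A=0$. In (b) we have $\langle F(x),n\rangle\ge j(x)-\theta$ for $n\in\partial j(x)$, so Theorem 4.4 applies. ∎

**Well-Posedness.** Property (7) turns uniqueness into convergence in norm.

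**Proposition 5.2.** *Let $F$ be as in Theorem 4.1 with $D=K$.*

*(a) If (6) has only one solution $x^*$, then $y_n\in Ax_n$ and $y_n+F(x_n)\to0$ imply $x_n\to x^*$.*

*(b) If $A=0$, then $F$ is onto. If $F$ is also injective, it is a homeomorphism of $X$ with an order-preserving inverse.*

*Proof.* By (7) and its dual, $x^*-r_n\le x_n\le x^*+r_n'$ with $r_n,r_n'\to0$. Normality of the cone gives (a). For (b), apply Theorem 4.1 and part (a) to $F-q$ for each $q\in X$. ∎

**Differential Equations.** Corollary 3.4 gives Peano's theorem in its usual local form.

**Theorem 5.3.** *Let $X$ be a Banach space with a closed, generating and fully regular cone. Let $f$ be a continuous $X$-valued map on a neighborhood of $(0,\xi)\in\mathbb R\times X$, and let each $f(t,\cdot)$ be quasimonotone increasing. Then, for some $T>0$, the problem*
$$u'=f(t,u),\qquad u(0)=\xi,$$
*has a least and a greatest $C^1$ solution on $[0,T]$.*

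*Proof.* Choose a closed ball $B$ of radius $R$ about $\xi$, and numbers $M$ and $T$, such that $\|f\|\le M$ on $[0,T]\times B$ and $MT<R$. Extend $-f$ from $[0,T]\times B$ by radial retraction. Corollary 3.4 applies with $A=0$ and $\varepsilon_1:=R-MT$. Solutions of both the original and the extended problem stay in $B$, so the two problems have the same solutions. ∎

**Operator Equations.** Let $X$ be the space of self-adjoint Hilbert–Schmidt operators on an infinite-dimensional Hilbert space. Its positive cone has empty interior and is not a lattice cone.

Let $b$ be a norm-continuous order-reversing map from $X_+$ into the positive bounded operators. Let $c:X_+\to X_+$ be continuous and order-preserving, with bounded range. Then the Riccati equation with state-dependent coefficients
$$x+x\,b(x)\,x=c(x)$$
has a greatest solution in $X_+$.

To see this, put $F(x):=x+x\,b(x)\,x-c(x)$. Suppose $x\ge y\ge0$, $w\ge0$ and $\operatorname{tr}(w(x-y))=0$. Then $xw=yw$, so $xwx=ywy$, and
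$$\operatorname{tr}(w\,x\,b(x)\,x)=\operatorname{tr}(b(x)\,ywy)\le\operatorname{tr}(b(y)\,ywy)=\operatorname{tr}(w\,y\,b(y)\,y).$$
Hence $F$ is a Z-map on $X_+$. It is bounded on bounded sets, because $0\le b(x)\le b(0)$. Finally, $F(0)\le0$ and
$$\langle F(x),x\rangle\ge\|x\|^2-\|c(x)\|\,\|x\| .$$
So Theorem 4.1 applies with $A=0$ and $D=X_+$.

## REFERENCES

Barbu, V., *Nonlinear Differential Equations of Monotone Types in Banach Spaces*, Springer, New York, 2010.

Bothe, D., Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing, arXiv:2608.18338, 2026.

Brezis, H. and F. Browder, A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* **21** (1976), 355-364.

Chaljub-Simon, A., R. Lemmert, S. Schmidt and P. Volkmann, Gewöhnliche Differentialgleichungen mit quasimonoton wachsenden rechten Seiten in geordneten Banachräumen, in *General Inequalities 6*, Birkhäuser, Basel, 1992, 307-320.

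Deimling, K., *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

Deimling, K. and V. Lakshmikantham, On existence of extremal solutions of differential equations in Banach spaces, *Nonlinear Anal.* **3** (1979), 563-568.

de Jeu, M. and M. Messerschmidt, A strong open mapping theorem for surjections from cones onto Banach spaces, *Adv. Math.* **259** (2014), 43-66.

Godunov, A., Peano's theorem in Banach spaces, *Funct. Anal. Appl.* **9** (1975), 53-55.

Gowda, M. S. and J. Tao, Z-transformations on proper and symmetric cones, *Math. Programming* **117** (2009), 195-221.

Hartman, P. and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* **115** (1966), 271-310.

Herzog, G., Quasimonotone embedding of one-sided Lipschitz continuous functions, *Math. Scand.* **101** (2007), 238-248.

Herzog, G. and R. Lemmert, Intermediate value theorems for quasimonotone increasing mappings, *Numer. Funct. Anal. Optim.* **20** (1999), 901-908.

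Hirsch, M., Stability and convergence in strongly monotone dynamical systems, *J. Reine Angew. Math.* **383** (1988), 1-53.

Lemmert, R., S. Schmidt and P. Volkmann, Ein Existenzsatz für gewöhnliche Differentialgleichungen mit quasimonoton wachsender rechter Seite, *Math. Nachr.* **153** (1991), 349-352.

Li, J. and E. A. Ok, Optimal solutions to variational inequalities on Banach lattices, *J. Math. Anal. Appl.* **388** (2012), 1157-1165.

Németh, A. B. and S. Z. Németh, Lattice-like operations and isotone projection sets, *Linear Algebra Appl.* **439** (2013), 2815-2828.

Németh, S. Z. and G. Zhang, Extended Lorentz cones and variational inequalities on cylinders, *J. Optim. Theory Appl.* **168** (2016), 756-768.

Nishimura, H. and E. A. Ok, Solvability of variational inequalities on Hilbert lattices, *Math. Oper. Res.* **37** (2012), 608-625.

Riddell, R., Equivalence of nonlinear complementarity problems and least element problems in Banach lattices, *Math. Oper. Res.* **6** (1981), 462-474.

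Uhl, R., Smallest and greatest fixed points of quasimonotone increasing mappings, *Math. Nachr.* **248-249** (2003), 204-210.

Volkmann, P., Gewöhnliche Differentialungleichungen mit quasimonoton wachsenden Funktionen in topologischen Vektorräumen, *Math. Z.* **127** (1972), 157-164.

Volkmann, P., Équations différentielles ordinaires dans les espaces des fonctions bornées, *Czechoslovak Math. J.* **35** (1985), 201-211.
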